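# On Reaching Nash Equilibrium without Exploration in Generic Interactive POMDPs with Finite-State Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent in a partially observable stochastic game can predict its own observations and still be wrong forever about the effect of acting differently. We show that this failure is exceptional when the game is finite and known, and the other agents are modeled as deterministic finite-state controllers. Suppose that the agent has at least two possible observations, and at least as many as each other agent. Then, for almost every transition and observation kernel, a truth compatible prior yields asymptotically correct values for *all* continuation strategies, whichever strategy the agent follows. A Bayes-optimal agent is therefore asymptotically optimal without exploring. Any number of such agents, with observation sets of equal size and truth compatible priors, converge to Nash equilibrium given their private histories. States, rewards and others' actions need not be observed.

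For two agents with observation sets of equal size, no smaller than their action sets, we also show that for almost every kernel each subjective equilibrium in deterministic strategies, finite-state or not, is Nash. This proves a generic, deterministic form of a conjecture of Doshi and Gmytrasiewicz. The prediction result extends to a fixed countable class of randomizing controllers if the agent has more observations. It fails for the class of all computable strategies.

## 1. Introduction

We study an infinite horizon partially observable stochastic game (POSG) in which each agent plans as in an interactive POMDP (I-POMDP) [9]. It holds a prior over models of the others, updates it on its private observations, and best responds. Doshi and Gmytrasiewicz [6] showed that truth compatible priors lead such agents to a subjective equilibrium, where nothing an agent observes contradicts its beliefs. They conjectured that play in such an equilibrium coincides with play in a Nash equilibrium, as it does under perfect monitoring. The obstacle is that an agent sees only part of the play, and only under its own strategy. Two models may explain that part equally well and disagree about a deviation.

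We show that generic observation noise removes this obstacle for finite-state models. Throughout, the game is finite and known, and truth compatibility refers to the actions and observations of all agents. The following hold for almost every kernel and for all rewards and discount factors.

1. An agent that models the others as deterministic controllers, and has a truth compatible prior, learns the value of every continuation strategy, whatever strategy it uses. It needs at least two observations, and as many as each other agent. For a fixed countable class of randomizing controllers, it needs as many observations as each other agent has action–observation pairs. This is our main result (Proposition 3).
2. Suppose that all observation sets have the same size, at least two, and that all agents best respond to truth compatible priors over deterministic controllers. Then almost surely each agent's strategy is eventually an $\epsilon$-best response to the others' actual strategies, for every $\epsilon>0$ (Proposition 4).
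3. For two agents with observation sets of equal size, no smaller than the action sets, every subjective equilibrium in deterministic strategies is Nash. Here neither strategies nor beliefs need be finite-state (Proposition 5).

Every finite POSG can be given observation sets of a common large size by adding impossible observations, so it is a limit of games to which these results apply. Both bounds in the first result are sharp in games with one state (Proposition 6).

In earlier work, Kalai and Lehrer [11, 12] linked rational learning to Nash equilibrium under perfect monitoring. With less feedback, learning without experimentation generally yields only self-confirming equilibrium [4, 7, 8]. Bayes-optimal agents in general environments can remain suboptimal forever [15], and their known limit is subjective equilibrium unless further conditions hold [18]. Leike, Taylor and Fallenstein [16] and Wyeth et al. [22] obtain convergence in probability to $\epsilon$-Nash equilibrium by having agents explore through Thompson sampling. They treat unknown games and much larger model classes than ours, and they construct truth compatible priors. We use their notion of equilibrium, but our agents only optimize. Finite-state models in I-POMDPs were studied in [19]. That identifiability can replace exploration is an old idea in adaptive control [17], and random perturbations have this effect in contextual bandits [13]. We borrow three techniques: proving generic identifiability at one special parameter [1, 20], the forgetting property of hidden Markov filters [14], and the stabilization of chains of algebraic sets, as used for automata in [2]. The last one lets us treat all of the learner's uncountably many strategies at once.

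## 2. Overview of the Model

A POSG has finitely many agents and a finite state set $S$ with an initial distribution. Agent $k$ has finite sets $A_k$ of actions and $\Omega_k$ of observations, a reward function $R_k:S\times A\to[0,1]$, and a discount factor $\gamma_k\in(0,1)$. In each period the agents choose a joint action $a\in A$. The next state and the joint observation are then drawn from a kernel $\theta(s',\omega\mid s,a)$, which all agents know.

An agent's *record* for a period is its own action and the observation that follows. Its *history* is its sequence of records, and a *strategy* maps histories to distributions over actions. A *play* lists all states, actions and observations.

"Almost every kernel" refers to Lebesgue measure on the product of simplices that contains $\theta$. Almost every kernel is *positive*, meaning that its least entry $\theta_{\min}$ is positive. I-POMDPs usually have *factored* kernels, $\theta=T(s'\mid s,a)\prod_kO_k(\omega_k\mid s',a)$. Propositions 2–4 also hold for almost every choice of the factors, provided $|S|\ge|\Omega_j|$ for each agent $j$ being modeled.

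**Controller** A *controller* of agent $j$ has finitely many nodes, one of them initial. At node $q$ it chooses $a_j$ with probability $\alpha(a_j\mid q)$. After observing $\omega_j$, it moves to $q'$ with probability $\delta(q'\mid q,a_j,\omega_j)$. It is *deterministic* if all these probabilities are 0 or 1.

We take the viewpoint of an agent $i$. For each $j\ne i$ we fix a countable class $M_j$ of controllers before the kernel is chosen. Examples are all deterministic controllers, or all controllers with computable probabilities. In a deterministic class we identify nodes that generate the same behavior, even if they belong to different controllers.

### 2.1 Bayesian Belief Update

Agent $i$ has a strategy $\pi_i$ and a prior $w$ on $\prod_{j\ne i}M_j$, which may be correlated. Together they define a law $Q$ for the play and the others' nodes. The others' actual strategies $\sigma$, together with $\pi_i$, define the true law $P$ of the play.

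Write $h^t$ for $i$'s first $t$ records, and $q^t$ for the profile of the others' nodes at time $t$. For a record $x=(a_i,\omega_i)$, define the matrix

$$F_x\big((s,q),(s',q')\big)=\sum_{a_{-i},\,\omega_{-i}}\theta(s',\omega\mid s,a)\prod_{j\ne i}\alpha(a_j\mid q_j)\,\delta(q_j'\mid q_j,a_j,\omega_j).$$

A belief $\mu$ about $(s,q)$ is updated by normalizing the row vector $\mu F_x$. If $i$ takes the actions in $x_1,\dots,x_L$, it receives the observations in them with probability $\mu F_{x_1}\cdots F_{x_L}\mathbf 1$.

### 2.2 Best Responses and Regret

The true value of continuing with a strategy $\pi'$ after $h^t$ is

$$V_\sigma(\pi'\mid h^t)=(1-\gamma_i)\,E\Big[\sum_{l\ge0}\gamma_i^{\,l}R_i(s^{t+l},a^{t+l})\;\Big|\;h^t\Big],$$

where the others use $\sigma$. The *true regret* is $\sup_{\pi'}V_\sigma(\pi'\mid h^t)-V_\sigma(\pi_i\mid h^t)$. The subjective value $V_w$ and the *subjective regret* are defined in the same way from the prior. A best response to $w$ has zero subjective regret at every history of positive probability.

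A profile is a Nash equilibrium when all true regrets are zero at time 0. Following [16], it is in *$\epsilon$-Nash equilibrium at time $t$* when all true regrets at the current private histories are at most $\epsilon$.

### 2.3 Background: Martingales, Positive Matrices, and Singular Measures

We write $\|\cdot\|$ for total variation distance, the largest difference in the probability of an event.

**Theorem 1 (Lévy; see [5]).** *If $Z$ is integrable and the $\sigma$-fields $\mathcal F_t$ increase to $\mathcal F_\infty$, then $E[Z\mid\mathcal F_t]\to E[Z\mid\mathcal F_\infty]$ almost surely and in $L^1$.*

**Theorem 2 (Birkhoff; see Chapter 3 of [21]).** *For each $c>0$ there are $C$ and $\rho<1$ with the following property. If the matrices $G_1,\dots,G_n$ have entries in $[c,1]$ and $\mu,\mu'$ are probability vectors, then the normalizations of $\mu G_1\cdots G_n$ and $\mu'G_1\cdots G_n$ are within $C\rho^n$ of each other.*

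**Lemma 1.** *Consider two laws on sequences over a finite alphabet. Suppose that after every word possible under both, their conditional laws for the next $L$ symbols are at distance at least $\eta>0$. Then the two laws are mutually singular.*

*Proof.* Each block of $L$ symbols multiplies the Hellinger affinity by at most $\sqrt{1-\eta^2}$, so the affinity tends to zero. □

## 3. Nash Equilibrium in I-POMDPs

### 3.1 Truth Compatible Beliefs

We use the truth compatibility condition of [6], with actions included in the joint history.

**Condition 1 (Absolute Continuity Condition (ACC)).** *The law of the sequence of joint actions and observations under $P$ is absolutely continuous with respect to its law under $Q$.*

The likelihood ratio of a finite initial segment of play does not involve the states, because the kernel factors cancel. So ACC gives $P\ll Q$ on entire plays. ACC holds if $\sigma$ is a controller profile of positive prior probability, but it does not require $\sigma$ to be finite-state.

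**Condition 2 (Resolution).** *For each $j\ne i$, either*

- *$M_j$ is deterministic and $|\Omega_i|\ge\max(2,|\Omega_j|)$, or*
- *$|\Omega_i|\ge|A_j||\Omega_j|$.*

Under ACC, the theorem of Blackwell and Dubins [3] shows that $i$ learns to predict its own future records. This does not extend automatically to what $i$ never observes or never tries.

**Example:** Take one state and two agents, with binary actions and observations. Agent $j$ works in cycles of three periods and plays 0 in the first two. In the third, one controller repeats $j$'s first observation of the cycle, and another repeats its second. Agent $i$ always plays 0.

If the agents' observations are independent given the actions, $i$ can never tell the controllers apart. Yet if $j$'s observation depends on $i$'s action, they disagree about the effect of a deviation in the first period.

Now let the observations be correlated, however slightly, and let $i$'s observation depend on $j$'s action. Then $i$'s first and third observations in a cycle are correlated under the first controller and independent under the second. The noise performs the experiment that $i$ does not.

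### 3.2 Observationally Equivalent Models

Only the long-run behavior of a controller can be learned. Draw an edge $q\to q'$ if some action and observation make that move possible. A closed, strongly connected component with period $d$ splits into $d$ cyclic classes.

**Definition 1 (Mode).** *A mode of agent $j$ is a sequence $(\kappa_{j,t})_{t\ge0}$ of cyclic classes of such a component, each the successor of the one before. A mode $\kappa$ of the other agents is a product $\kappa_t=\prod_{j\ne i}\kappa_{j,t}$.*

There are countably many modes, and distinct modes are disjoint at every time. A positive kernel allows all controllers to follow any edges simultaneously, together with any next state and any observation of $i$. This has two consequences.

- *Absorption.* With $Q$-probability one there is a mode $\kappa^\infty$ such that $q^t\in\kappa^\infty_t$ for all large $t$.
- *Forgetting.* For each mode $\kappa$ there are numbers $\rho_L(\kappa)\downarrow0$ such that any two beliefs on $S\times\kappa_t$, updated with the same $L$ or more records, end within $\rho_L(\kappa)$ of each other.

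To see the second, choose $m$ so that every element of $\kappa_t$ reaches every element of $\kappa_{t+m}$ in exactly $m$ steps. Any product of $m$ matrices $F_x$ then has all its entries from $S\times\kappa_t$ to $S\times\kappa_{t+m}$ in a fixed interval $[c,1]$ with $c>0$. Theorem 2 applies.

Feed a controller of $j$ independent uniform observations. There is a unique distribution on $\kappa_{j,0}$ that is reproduced every $d$ steps, and it has full support. Starting the controller from this distribution gives the *stationary strategy* $\bar\kappa_j$. Two modes are *equivalent* if, for every $j$, their stationary strategies give the same law of actions for each sequence of observations.

**Definition 2 (Confounding).** *Modes $\kappa$ and $\kappa'$ are confounded at $\theta$ if, for some $t$, there are beliefs $\mu$ on $S\times\kappa_t$ and $\mu'$ on $S\times\kappa'_t$, and a deterministic controller for $i$, such that $i$'s observations have the same law starting from $\mu$ as from $\mu'$.*

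The definition mentions only controllers of $i$, whereas a Bayes-optimal strategy usually has infinitely many states and depends on $\theta$. The next result shows that nothing is lost.

**Proposition 1 (Reduction to Controllers).** *If $\kappa$ and $\kappa'$ are not confounded at $\theta$, there are $L$ and $\eta>0$ with the following property. For every $t$, all beliefs $\mu$ on $S\times\kappa_t$ and $\mu'$ on $S\times\kappa'_t$, and every strategy of $i$, the two laws of $i$'s next $L$ records are at distance at least $\eta$.*

*Proof.* Let $C=\bigcup_t\kappa_t$ and $C'=\bigcup_t\kappa'_t$. The matrices $F_x$ act on each summand of the finite-dimensional space $\mathbb R^{S\times C}\oplus\mathbb R^{S\times C'}$. Define

$$W_0=\{v:v\mathbf 1=0\},\qquad W_{l+1}=\{v\in W_0:\ \exists a_i\ \forall\omega_i\ \ vF_{(a_i,\omega_i)}\in W_l\}.$$

Then $(\mu,-\mu')\in W_l$ exactly when some deterministic strategy of $i$ gives its next $l$ records the same law from both beliefs.

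Each $W_l$ is a finite union of linear subspaces, and $W_{l+1}\subseteq W_l$. A descending chain of algebraic sets stabilizes, so $W_{L+1}=W_L$ for some $L$. Write $W_L=U_1\cup\dots\cup U_N$ with each $U_n$ a subspace.

Since $U_n\subseteq W_{L+1}$, it is covered by the finitely many subspaces

$$\{v:\ vF_{(a_i,\omega_i)}\in U_{\beta(\omega_i)}\text{ for all }\omega_i\},$$

indexed by an action $a_i$ and a map $\beta:\Omega_i\to\{1,\dots,N\}$. A real vector space is not a finite union of proper subspaces, so one of these contains $U_n$. Choose its index $(a_i,\beta)$ for each $n$.

These choices define a deterministic controller with nodes $1,\dots,N$. Started at $n$, it keeps every $v\in U_n$ inside $W_0$ forever. If some $(\mu,-\mu')$ belonged to $W_L$, the modes would therefore be confounded.

Hence, for every pair of beliefs and every deterministic strategy, the two $L$-step laws differ. The pairs of beliefs form a compact set, the modes are periodic in $t$, and there are finitely many deterministic strategies of depth $L$. So the distance has a positive lower bound.

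Given a randomized strategy, consider the deterministic one that always takes its most likely action. The randomized strategy's action probabilities multiply to at least $|A_i|^{-L}$ along each history of the deterministic one. The lower bound thus decreases by at most this factor. □

Only countably many cases now remain, and each is an algebraic question about $\theta$.

**Proposition 2 (Generic Identification).** *Under Condition 2, for almost every kernel, no two inequivalent modes are confounded.*

*Proof.* Suppose that a deterministic controller of $i$ confounds inequivalent modes $\kappa,\kappa'$ at a positive kernel $\theta$. Condition on an observation word that takes this controller into a closed component. We may then assume that it is in a mode $\lambda$ of its own.

Let $D$ be a common multiple of all the periods involved. At multiples of $D$, the state and the nodes of all agents form an irreducible aperiodic Markov chain on $S\times\lambda_0\times\kappa_0$. Its stationary distribution is a rational function of $\theta$, with no poles among positive kernels.

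For a word $u$ over $\Omega_i$, let $f_u(\theta)$ be the probability that $i$ observes $u$ when the chain starts from that distribution. Define $f'_u$ in the same way from $\kappa'$. These rational functions are the limits, as $n\to\infty$, of the probabilities of observing $u$ from time $nD$ on. So confounding implies $f_u(\theta)=f'_u(\theta)$ for all $u$.

There are countably many triples $(\lambda,\kappa,\kappa')$, and a nonzero rational function vanishes only on a null set. It suffices to show that, for each triple, some $f_u-f'_u$ is not identically zero.

Suppose that all of them are. Choose $j$ for which $\bar\kappa_j$ and $\bar\kappa'_j$ differ. We specify below a kernel $\theta^*$ under which the law of $i$'s observations depends only on $j$'s starting node. Let positive kernels tend to $\theta^*$ along a sequence on which both stationary distributions converge. The limits give distributions $\nu$ on $\kappa_{j,0}$ and $\nu'$ on $\kappa'_{j,0}$. By continuity, these produce the same law of $i$'s observations under $\theta^*$.

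*Case 1: $|\Omega_i|\ge|A_j||\Omega_j|$.* Under $\theta^*$, let $\omega_j$ be uniform and let $\omega_i$ encode the pair $(a_j,\omega_j)$. The limits $\nu$ and $\nu'$ are invariant for $j$'s own $D$-step chain under uniform observations. They are therefore the distributions that define $\bar\kappa_j$ and $\bar\kappa'_j$. Agent $i$ sees all of $j$'s records, so these two strategies coincide. This is a contradiction.

*Case 2: $M_j$ is deterministic.* Choose a surjection $\phi:\Omega_i\to\Omega_j$, and strictly positive distributions $p(\cdot\mid a_j)$ on $\Omega_i$ that are distinct for distinct actions. Under $\theta^*$, draw $\omega_i$ from $p(\cdot\mid a_j)$ and set $\omega_j=\phi(\omega_i)$. Let $P^q$ be the law of $i$'s observations when $j$ starts at node $q$. Then

$$\sum_q\nu(q)P^q=\sum_{q'}\nu'(q')P^{q'}.\tag{1}$$

Take any $q\in\kappa_{j,0}$ and $q'\in\kappa'_{j,0}$. After any common word, their successors are distinct nodes, because the modes are disjoint at all times. Distinct nodes choose different actions after some further word, and this word lifts to $\Omega_i$ through $\phi$. Only finitely many pairs of nodes occur. Thus $P^q$ and $P^{q'}$ satisfy the hypothesis of Lemma 1 and are mutually singular. This contradicts (1).

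In both cases the next state and the remaining observations can be constant. If $|S|\ge|\Omega_j|$, we may instead let the next state be a copy of $\omega_j$. Then $\theta^*$ is factored and is a limit of positive factored kernels, so the proof also works with the factors as parameters. □

### 3.3 Convergence to Nash Equilibrium

Let $Y_t$ be the entire play from the state $s^t$ onward, including everything that $i$ does not observe.

**Proposition 3 (Main Result: Learning without Exploration).** *Assume Condition 2. For almost every kernel, the following holds for every initial distribution, every prior $w$, every strategy $\pi_i$, and all strategies $\sigma$ of the others that satisfy ACC. With $P$-probability one:*

1. *$d_t:=\|P(Y_t\in\cdot\mid h^t)-Q(Y_t\in\cdot\mid h^t)\|\to0$;*
2. *for every reward function and discount factor, $\sup_{\pi'}|V_\sigma(\pi'\mid h^t)-V_w(\pi'\mid h^t)|\to0$.*

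*In particular, if $\pi_i$ is a best response to $w$, its true regret tends to zero almost surely.*

*Proof.* Fix a positive kernel for which Proposition 2 holds. Expectations below are taken under $Q$.

*Step 1: the history reveals the mode, up to equivalence.* Let $Q^\kappa$ be the law of the play when the initial state is uniform, $i$ uses $\pi_i$, and each $j$ uses $\bar\kappa_j$. It depends only on the equivalence class of $\kappa$. Under $Q^\kappa$, agent $i$'s belief at time $t$ has full support on $S\times\kappa_t$.

By Propositions 1 and 2 and Lemma 1, inequivalent modes give mutually singular laws to $i$'s infinite history $h^\infty$. There are countably many equivalence classes $K$. So we can choose disjoint events $B_K$, determined by $h^\infty$, with $Q^\kappa(B_K)=1$ for $\kappa\in K$.

Condition on $h^t$ and on a value of $(s^t,q^t)$ in $S\times\kappa_t$. If this event has positive probability under $Q$, it also does under $Q^\kappa$, and the future then has the same law under both. By absorption, $Q$-almost surely, $B_K$ occurs exactly when $\kappa^\infty\in K$.

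*Step 2: predictions of the hidden play merge.* Fix a class $K$, and let $\Gamma_t=Q^\kappa(Y_t\in\cdot\mid h^t)$ for $\kappa\in K$. Let $Z=dP/dQ$. Let $\mathcal G_T$ be generated by the play and the nodes up to $(s^T,q^T)$, and put $Z_T=E[Z\mid\mathcal G_T]$. Define

$$\xi_{T,L}=\begin{cases}\rho_L(\kappa)&\text{if }q^T\in\kappa_T\text{ for some }\kappa\in K,\\ 1&\text{otherwise.}\end{cases}$$

Given $\mathcal G_T$ and $h^t$, the belief about $(s^t,q^t)$ is a point mass at time $T$, updated with $i$'s later records. By forgetting, for $t\ge T+L$,

$$\|Q(Y_t\in\cdot\mid\mathcal G_T,h^t)-\Gamma_t\|\le\xi_{T,L}.$$

For any set $B$ of future plays, Bayes' rule gives

$$E[Z\mid h^t]\,\big(P(Y_t\in B\mid h^t)-\Gamma_t(B)\big)=E\big[Z\,(\mathbf 1\{Y_t\in B\}-\Gamma_t(B))\mid h^t\big].$$

Write $Z=(Z-Z_T)+Z_T$, and condition the second term on $\mathcal G_T$. This yields

$$E[Z\mid h^t]\;\|P(Y_t\in\cdot\mid h^t)-\Gamma_t\|\le E\big[\,|Z-Z_T|+Z_T\,\xi_{T,L}\mid h^t\big].$$

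Let $t\to\infty$ and use Theorem 1:

$$E[Z\mid h^\infty]\;\limsup_t\|P(Y_t\in\cdot\mid h^t)-\Gamma_t\|\le E\big[\,|Z-Z_T|+Z_T\,\xi_{T,L}\mid h^\infty\big].$$

As $L\to\infty$ and then $T\to\infty$, the right side converges in $L^1$ to $E[Z\,\mathbf 1\{\kappa^\infty\notin K\}\mid h^\infty]$. By Step 1, this is zero on $B_K$. Also, $E[Z\mid h^\infty]>0$ holds $P$-almost surely.

So on $B_K$, the true conditional law of $Y_t$ merges with $\Gamma_t$, $P$-almost surely. The same argument with $Z=1$ shows that the subjective law does too, $Q$-almost surely and hence $P$-almost surely. The events $B_K$ exhaust almost all plays, which proves part 1.

*Step 3: values of all continuations merge.* Fix $L$. Consider a path of play of $L$ periods that starts in state $s$ and gives the others the records $y$. Given $h^t$ and a continuation $\pi'$, its probability is

$$g(s,y)\times(\text{the action probabilities of }\pi')\times(L\text{ entries of }\theta).$$

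Here $g(s,y)$ is the probability, given $h^t$, that the state is $s$ and that the others would answer the observations in $y$ with the actions in $y$. It depends on $\sigma$ or $w$, but not on $\pi'$.

Complete $(s,y)$ to a path along which $i$ takes the most likely actions of $\pi_i$. For $\pi'=\pi_i$, the last two factors then multiply to at least $(\theta_{\min}/|A_i|)^L$. Consequently

$$|g_\sigma(s,y)-g_w(s,y)|\le(|A_i|/\theta_{\min})^L\,d_t.$$

It follows that $|V_\sigma(\pi'\mid h^t)-V_w(\pi'\mid h^t)|\le C_Ld_t+\gamma_i^L$, with $C_L$ independent of $t$ and $\pi'$. Letting $t\to\infty$ and then $L\to\infty$ proves part 2. The difference between true and subjective regret therefore tends to zero. □

We now apply this result to all agents at once. A prior has *full support* if it gives positive probability to every profile of deterministic controllers of the others.

**Proposition 4 (Convergence to Nash Equilibrium).** *Let all observation sets have the same size, at least two. For almost every kernel, the following holds for all initial distributions, rewards and discount factors. Suppose that each agent best responds to a prior over deterministic controllers of the others.*

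1. *If ACC holds for every agent, then almost surely, for every $\epsilon>0$, the agents are in $\epsilon$-Nash equilibrium at all sufficiently large times.*
2. *Suppose instead that the priors have full support. Almost surely, if the realized actions are those of a profile $c$ of deterministic controllers, then every agent's true regret in the profile $c$ tends to zero along the play.*

*Proof.* Part 1 is Proposition 3 for each agent.

For part 2, fix one of the countably many profiles $c$, and an agent $i$. Let $P'$ be the law of the play under $(\pi_i,c_{-i})$. On the event that all actions follow $c$, we have $P\le P'$, since the others' action probabilities are at most one.

The prior gives $c_{-i}$ positive probability. By Proposition 3, the regret of $\pi_i$ against $c_{-i}$ tends to zero $P'$-almost surely.

The event that $i$ always follows $c_i$ is determined by $h^\infty$. On that event, its conditional $P'$-probability given $h^t$ tends to one, by Theorem 1. Hence the continuation values of $\pi_i$ and $c_i$ against $c_{-i}$ merge, and the regret of $c_i$ tends to zero too. □

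Part 2 does not assume ACC. It says that when natural priors lead to finite-state behavior, that behavior is an equilibrium in the limit. The inequality $P\le P'$ also shows that, for full support priors, ACC holds exactly when the others' realized actions are almost surely those of some controllers.

This happens on an open set of rewards and discount factors. For instance, take two agents. Let $j$ have an action that is strictly best in every state against every action, and let $i$ have a reply to it that is strictly best in every state. With small enough discount factors, $j$ always plays that action. By Proposition 3, $i$ comes to expect it and eventually always plays the reply. Thus ACC holds for every pair of full support priors.

### 3.4 Subjective Equilibria in Deterministic Strategies

For two agents and exact predictions, finite-state models are unnecessary. By Kuhn's theorem, any prior over the other's strategies is equivalent to a single randomized strategy, which we call a conjecture.

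**Definition 3 (Subjective Equilibrium).** *Strategies $(\pi_i,\pi_j)$ with conjectures $(\tau_j,\tau_i)$ form a subjective equilibrium if $\pi_i$ is a best response to $\tau_j$, agent $i$'s history has the same law against $\tau_j$ as against $\pi_j$, and the same holds with the agents exchanged.*

This asks only that each agent predict its own records, which is less than [6] requires.

**Proposition 5 (Subjective and Nash Equilibrium).** *Take two agents and a fixed initial distribution, and let $|\Omega_i|\ge\max(|\Omega_j|,|A_j|)$. For almost every kernel, in every subjective equilibrium with $\pi_j$ deterministic, $\tau_j$ agrees with $\pi_j$ at all histories consistent with $\pi_j$. Moreover, for almost every kernel:*

1. *if $|\Omega_i|=|\Omega_j|\ge\max(|A_i|,|A_j|)$, every subjective equilibrium in deterministic strategies is a Nash equilibrium;*
2. *if $|\Omega_j|\ge|S||A_i|$ and $\pi_j$ is deterministic, then $(\tau_i,\pi_j)$ is a Nash equilibrium with the same expected rewards as $(\pi_i,\pi_j)$.*

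*Proof.* Choose a deterministic strategy of $i$ that uses only actions to which $\pi_i$ gives positive probability. Under it too, $\tau_j$ and $\pi_j$ give $i$'s history the same law.

Suppose inductively that $\tau_j$ and $\pi_j$ agree in the first $t$ periods. Then $j$'s history is determined by its observation word $v\in\Omega_j^t$. The probability that $i$ observes $u\in\Omega_i^t$ followed by $\omega$ is

$$\sum_{v,\,a_j}N\big((u,\omega),(v,a_j)\big)\,\tau_j(a_j\mid v),$$

where $N$ is the probability of $u$, $v$ and $\omega$ when $j$'s next action is set to $a_j$. The same formula holds for $\pi_j$. If $N$ has full column rank, the two strategies agree for one more period.

The entries of $N$ are polynomials in $\theta$, and only finitely many such matrices occur for each $t$. Take the kernel $\theta^*$ from Case 2 of Proposition 2, with the vectors $p(\cdot\mid a_j)$ linearly independent. The entry of $N$ is then $\mathbf 1\{v=\phi(u)\}\,p(\omega\mid a_j)$ times a positive number that depends on $u$. So $N$ has full column rank at $\theta^*$. Thus $\det(N^\top N)$ is a nonzero polynomial, and the induction succeeds outside a countable union of null sets.

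It follows that $\pi_i$ is a best response to $\pi_j$. Applying this to both agents gives part 1.

For part 2, fix $a_j$ and consider the laws of $\omega_j$ given $(s,a_i,a_j)$ as $(s,a_i)$ varies. For almost every kernel they are linearly independent. The law of $j$'s history then determines the law of $(s^t,a^t)$ for every $t$, and hence both agents' expected rewards. So $\tau_i$ earns as much against $\pi_j$ as $\pi_i$ does, and is also a best response. By assumption, $\pi_j$ is a best response to $\tau_i$. □

## 4. Limitations

The example in Section 3.1 shows that some kernels must be excluded from Proposition 3. We now show that neither bound in Condition 2 can be lowered in general, and that the models cannot be arbitrary computable strategies.

**Proposition 6 (Sharpness).** *Take one state and two agents, each with at least two actions and two observations, and put $m=|\Omega_i|$. In each case below there are strategies $\sigma,\sigma'$ of $j$ such that, for almost every kernel, part 2 of Proposition 3 fails when $i$ repeats one action, its prior is uniform on $\{\sigma,\sigma'\}$, and the truth is $\sigma$.*

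1. *$|\Omega_j|>m$, and $\sigma,\sigma'$ are deterministic controllers.*
2. *$|A_j||\Omega_j|>m$, and they are controllers with rational probabilities.*
3. *$|A_j||\Omega_j|>m$, and they are deterministic computable strategies.*

*Proof.* Choose distinct records $y_0,\dots,y_m$ of $j$ such that $y_{m-1}$ and $y_m$ have the same action. In case 1, let all of them have the same action.

Agent $j$ works in cycles. For $m+1$ periods it listens, playing that action in case 1 and uniform random actions in case 2. It then responds with one of two actions $b^+,b^-$. Under $\sigma$, it plays $b^+$ exactly when its listening records form an even permutation of $y_0,\dots,y_m$. Under $\sigma'$, it does so exactly when they form an odd permutation. Reward $i$ with 1 when $j$ plays $b^+$, and with 0 otherwise.

Let $\theta(x,y)$ be the kernel entry for a pair of records. Suppose that $i$ takes the actions in $x_0,\dots,x_m$. The probability of the observations in these records, followed by $b^+$, differs between $\sigma$ and $\sigma'$ by a positive constant times

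$$\det\big[\theta(x_k,y_l)\big]_{0\le k,l\le m}.$$

If $i$ repeats an action $a$, two of its $m+1$ records coincide and the determinant vanishes. So its posterior never changes.

In infinitely many cycles, $i$'s first $m$ observations are distinct. Consider playing $a'\ne a$ once at that point. The values of this deviation under $\sigma$ and $\sigma'$ differ by a fixed nonzero multiple of the determinant, with its last row replaced by $\sum_{\omega_i}\theta((a',\omega_i),y_l)$.

This polynomial in $\theta$ is nonzero. Indeed, we can choose the kernel under $a$ so that the first $m$ rows form a nonsingular diagonal matrix followed by a zero column. We can choose the kernel under $a'$ to give $y_m$ positive probability. So for almost every kernel, the true and subjective values differ by a fixed amount infinitely often.

For case 3, precede the $n$th cycle of case 2 with $(m+1)n$ periods in which $j$ plays a fixed action. Let $j$ choose each listening action by counting, modulo $|A_j|$, the occurrences of one observation in a separate stretch of $n$ of these periods. For a positive kernel, given $i$'s history, these counts are independent and within $O(\rho^n)$ of uniform for some $\rho<1$.

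The calculations above now hold up to $O(\rho^n)$. The cycles are independent and these errors are summable. By Kakutani's theorem [10], $\sigma$ and $\sigma'$ give equivalent laws to $i$'s history. The posterior probability of $\sigma'$ therefore has a positive limit, and the difference in values persists. □

Proposition 6 concerns prediction against opponents that need not be optimizing. We do not know whether Proposition 4 extends to priors over all computable strategies. We also do not construct truth compatible priors for arbitrary games, so the difficulty raised in [6] remains in that respect. Finally, the kernel must be known, and we give no rate of convergence that is uniform over controllers.

## 5. Discussion

We analyzed Bayesian agents in a known finite POSG who model one another as finite-state controllers. Under a bound on the numbers of observations, almost every kernel makes inequivalent long-run models distinguishable under every strategy of the learner. A truth compatible prior then gives correct values even to strategies that are never tried. With deterministic models and observation sets of equal size, best responses to such priors converge to Nash equilibrium given private histories, for any number of agents.

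In these games, truth compatibility is the only remaining obstacle, and adding exploration to the agents is unnecessary. It would be useful to know which games admit truth compatible finite-state priors, and how the time needed to separate two controllers grows with their size.
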